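# Near Optimal Projection Is Not Enough for Signal Recovery: Sharp Hardness Thresholds under Randomized ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantee of Giryes and Elad for signal space iterative hard thresholding (SSIHT) needs more than a small D-RIP constant $\delta$ and a projection that is near optimal with a constant $C$. It also needs $(C-1)\sigma^2<C(1-\delta)$, where $\sigma$ bounds the norm of the measurement matrix. Assuming the randomized exponential time hypothesis, we show that in the worst case every efficient algorithm is subject to this threshold, even if it is given the dictionary explicitly. Fix $C>1$, $\sigma^2\ge1+\delta$ and an integer $s\ge2$, and let $\delta>0$ bound the D-RIP constant of order $sk$. If $(C-1)\sigma^2>C(1-\delta)$ or $\delta>(s-1)/(s-1+2C)$, we construct noiseless instances in which near optimal projection takes linear time for each fixed sparsity $k$, yet no algorithm recovers the signal in $f(k)$ times polynomial time. Both thresholds are sharp.**

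## I. Introduction

Let a signal $\mathbf x_0\in\mathbb R^d$ be observed through $\mathbf y=\mathbf M\mathbf x_0+\mathbf e$, where $\mathbf M\in\mathbb R^{m\times d}$ is known and $\mathbf e$ is a bounded noise. In the synthesis model, $\mathbf x_0$ is a combination of at most $k$ columns (atoms) of a dictionary $\mathbf D\in\mathbb R^{d\times n}$. If $\mathbf M$ satisfies the restricted isometry property adapted to $\mathbf D$ (D-RIP) [2], then $\mathbf y$ determines $\mathbf x_0$ stably, however coherent the atoms are. The difficulty is to compute it.

Signal space methods reduce this task to projecting onto the set of sparse signals [3], [4]. Exact projection is usually out of reach, so one settles for a procedure whose squared error is at most $C$ times the optimum [5]. Giryes and Elad [1] proved that SSIHT succeeds with such a procedure. However, their conditions involve the largest singular value $\sigma_{\mathbf M}$ of $\mathbf M$, and they leave open whether this is necessary. The restriction is severe: for the usual random matrices $\sigma_{\mathbf M}^2$ is of order $d/m$, so $C$ must be $1+O(m/d)$.

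Two later works show that the iteration itself has this weakness. Hegde, Indyk and Schmidt [6] give a near optimal projection that keeps it at zero. Golbabaee and Davies [7] give a two-dimensional example in which it diverges when the projection error is large relative to $1/\sigma_{\mathbf M}$. In both examples other algorithms recover the signal easily. The dependence on $\sigma_{\mathbf M}$ can be removed if a second, "head" approximation is also available [6], [8].

Hardness results for sparse approximation [9]–[11] do apply to all efficient algorithms. But they show that sparse fitting is itself hard, whereas the premise of [1] is that a near optimal fit can be computed.

In this work we grant that premise and determine when it implies efficient recovery. Suppose that $C>1$, that the D-RIP constant of order $sk$ is at most $\delta$, and that $\sigma_{\mathbf M}\le\sigma$, where $\sigma^2\ge1+\delta$. Under the randomized exponential time hypothesis, we prove that recovery is hard in the worst case whenever

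$$(C-1)\sigma^2>C(1-\delta)\qquad\text{or}\qquad\delta>\frac{s-1}{s-1+2C}.\tag{1}$$

The dictionary is an explicit matrix, and the projection is an explicit algorithm that takes linear time for each fixed $k$. The recovery method may use both in any way.

Section II gives the definitions. Section III presents the dictionary and its projection, and Section IV proves the lower bound. Section V shows that neither threshold in (1) can be lowered.

## II. Preliminaries

We write $\|\cdot\|$ for the $\ell_2$-norm and $\Sigma_k=\{\mathbf D\boldsymbol\alpha:\|\boldsymbol\alpha\|_0\le k\}$. A set in a subscript denotes restriction, and $\mathbf P_T$ is the orthogonal projection onto the range of $\mathbf D_T$.

*Definition 2.1:* The D-RIP constant $\delta_k$ is the least number such that $\big|\|\mathbf{Mz}\|^2-\|\mathbf z\|^2\big|\le\delta_k\|\mathbf z\|^2$ for all $\mathbf z\in\Sigma_k$.

*Definition 2.2:* A procedure $\hat{\mathcal S}_k$ is a near optimal projection with constant $C$ if it maps every $\mathbf z\in\mathbb R^d$ to a support $T$ with $|T|\le k$ and

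$$\|\mathbf z-\mathbf P_T\mathbf z\|^2\le C\min_{\mathbf x\in\Sigma_k}\|\mathbf z-\mathbf x\|^2.$$

*Definition 2.3 (Problem $\mathcal P$):* Fix an integer $s\ge2$ and constants $0<\delta<1$, $C>1$ and $\sigma\ge\sqrt{1+\delta}$. We are given $k$, $\mathbf D$, $\mathbf M$, a near optimal projection with constant $C$, and $\mathbf y=\mathbf{Mx}_0+\mathbf e$. It is promised that $\mathbf x_0\in\Sigma_k$, $\delta_{sk}\le\delta$ and $\sigma_{\mathbf M}\le\sigma$. The goal is to estimate $\mathbf x_0$.

With its free parameter taken large, the guarantee of [1] reads as follows.

*Theorem 2.4 (Theorem 4.2 in [1]):* Consider $\mathcal P$ with $s=2$ and let $\omega=\frac{(C-1)\sigma^2}{C(1-\delta)}$. If

$$\omega<1\qquad\text{and}\qquad\frac{1+\delta}{1-\delta}<1+\sqrt{1-\omega},\tag{2}$$

then the error of SSIHT with step size $1/(1+\delta)$ decreases geometrically to $O(\|\mathbf e\|)$.

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. Call a CNF formula *simple* if each clause has at most three literals, each variable occurs at most three times, and there is exactly one satisfying assignment.

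*Theorem 2.5 (from [12], [13]):* Under rETH there is $c_0>0$ such that no randomized algorithm finds, with probability at least $2/3$, the solution of every simple formula in time $O(2^{c_0\nu})$.

Indeed, by [13], rETH implies the same hypothesis for 3-CNFs with at most one solution. By [12], for every $\epsilon>0$ a 3-CNF can be written, in time $2^{\epsilon\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\epsilon\nu}$ 3-CNFs on the same variables, each with $O_\epsilon(\nu)$ clauses. One then replaces the occurrences of each variable by copies joined in a cycle of implications. Neither step creates a second solution.

## III. A Dictionary with a Hidden Signal

We first build a matrix $\mathbf A$ with a sparse null vector that encodes the solution of a formula. It will be well conditioned in all other sparse directions. We then place $\mathbf A$ in a dictionary so that a projection can ignore the null vector at the cost of a factor $C$, while a recovery algorithm has to find it.

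Vector-valued low-degree encodings are a standard tool in parameterized inapproximability [14]. Our use of nearly transitive agreement between planes comes from Raz and Safra [15]. The use of generic evaluation points resembles that of generic directions in discrete tomography [16].

Let $r$ be a large integer, $R=3r$ and $k=r^{20}$. Take a prime $p\in[k^7,2k^7]$, and put $\mathbb F=\mathbb F_p$ and $H=\{1,\dots,r\}\subset\mathbb F$. In the construction and the lemmas, $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$. They may depend on $s,\delta,C,\sigma$, but not on the formula or on any vector. Constants in $O_k(\cdot)$ may also depend on $k$.

**The encoding.** Take a simple formula with $\nu\ge r^5$ variables and split the variables evenly into $r$ groups. The groups of its literals give each clause one of $O(r^3)$ types. Distribute the clauses of each type evenly among $r$ clause groups. The variables of group $a$ then occur $O(\nu/r^2+r^3)=O(\nu/r^2)$ times in the clauses of group $b$. Thus, for some $\ell=O(\nu/r^3)$, each such occurrence can be given its own entry of an array $W:H^3\to\mathbb F^\ell$, in a cell $(a,b,\cdot)$.

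Denote the coordinates of $\mathbb F^3$ by $\xi_1,\xi_2,\xi_3$. We require that unused entries vanish, that the first occurrence of each variable equal its own square, and that later occurrences equal the first. These are $r^2\ell$ equations within each slice $\xi_1=a$. Each clause is an equation of degree at most three within a slice $\xi_2=b$, and we pad these with trivial equations to $r^2\ell$ per slice. The system has exactly one solution $W^*$.

Interpolating the coefficients gives maps $Q_i(a,w)$, $i=1,2$, of degree less than $r$ in $a$ and at most three in $w$. Here $w$ and $Q_i(a,w)$ are arrays $H^2\to\mathbb F^\ell$, and for $a\in H$ the equations of the slice $\xi_i=a$ read $Q_i(a,w)=0$. Let $Z(a)=\prod_{b\in H}(a-b)$.

Unless stated otherwise, a *polynomial* has degree less than $R$ in each variable and has three $\mathbb F^\ell$-valued components $(F,U_1,U_2)$. A *patch* at $a\in\mathbb F$ consists of three bivariate polynomials, one on each plane $\xi_i=a$. It is *valid* if, for $i=1,2$, the components $F$ and $U_i$ on the plane $\xi_i=a$ have degree less than $r$ in both variables and satisfy

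$$Q_i(a,F|_{H^2})=Z(a)\,U_i|_{H^2}.\tag{3}$$

By restriction, a trivariate polynomial has a patch at every $a$.

*Lemma 3.1:* There is a trivariate polynomial $P^*$, with $F|_{H^3}=W^*$, all of whose patches are valid. Any other trivariate polynomial has fewer than $10r$ valid patches.

*Proof:* For a fixed trivariate polynomial, validity at $a$ is the vanishing at $a$ of univariate expressions of degree at most $r-1+3(R-1)<10r$. If it holds at $10r$ points, it holds identically. Then $F$ has degree less than $r$ in each variable, and (3) for $a\in H$ gives $F|_{H^3}=W^*$. This determines $F$. Now (3) and the degree bounds determine $U_1,U_2$.

Conversely, for this $F$ the left side of (3) vanishes on $H$ and has degree at most $4(r-1)$ in $a$. Its quotient by $Z$ has degree less than $R$, and interpolation over $H^2$ gives $U_i$. □

For $b\ne a$, the *seam* of a patch at $a$ toward $b$ is the pair $\{a,b\}$ together with six univariate polynomials: for each $i\ne j$, the restriction of the polynomial on $\xi_i=a$ to the line $\{\xi_i=a,\ \xi_j=b\}$. Patches at $a$ and $b$ *match* if their seams toward each other are equal. We use three facts.

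**(F1)** Distinct patches share fewer than $R$ seams. At different points they share at most one. At the same point, this holds because a nonzero bivariate polynomial vanishes on fewer than $R$ parallel coordinate lines.

**(F2)** If patches at $a\ne b$ do not match, fewer than $R$ other points $c$ carry a patch matching both. Indeed, the two differ on one of the six lines, and each such $c$ forces them to agree where the free coordinate equals $c$.

**(F3)** Any $2R+1$ or more pairwise matching patches come from one trivariate polynomial. To see this, let $P$ interpolate the first planes of $R$ of the patches. The second and third planes of the other patches agree with $P$ on $R$ parallel lines, hence everywhere. Each remaining plane is crossed by at least $R$ parallel planes of this kind that belong to other patches, so it also agrees with $P$.

*Lemma 3.2:* There is a set $X\subset\mathbb F$ of size $k$, depending only on $r$, with the following property. For any $q\ge1$ distinct vector-valued univariate polynomials of degree less than $R$, there are fewer than $2Rq$ points of $X$ at which some two of them agree.

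*Proof:* Only the case $2Rq\le k$ matters. A random linear functional identifies a given pair of polynomials with probability at most $1/p<q^{-2}$, so it suffices to treat scalar polynomials. There are at most $p^{Rq}$ scalar families, each with at most $Rq^2\le k^2$ points of agreement in $\mathbb F$. If we draw $k$ points independently, the probability of failure for a given $q$ is at most $p^{Rq}(k^3/p)^{2Rq}\le k^{-Rq}$. A repeated point has probability at most $k^2/p$. These probabilities sum to less than one. □

From now on we consider only valid patches at points of $X$. We identify each with the set of its $k-1$ seams toward the other points of $X$. The $k$ patches of $P^*$ are called *planted*. Let $\mathbf h$ be their indicator vector and $\bar{\mathbf h}=\mathbf h/\sqrt k$.

The matrix $\mathbf A$ has a column for each patch and a row for each seam that occurs. The column of a patch at $a$ has, on its seam toward $b$, the entry $1$ if $a<b$ and $-1$ if $a>b$, in a fixed ordering of $X$. Its other entries are zero. Since planted patches match, $\mathbf{Ah}=\mathbf 0$.

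**The dictionary.** Condition (1) enters only through a matrix of constant size.

*Lemma 3.3:* If (1) holds, there are $J\ge0$, a rational matrix $\mathbf V=[\mathbf v_0,\dots,\mathbf v_J]$, a rational $\lambda\in(0,\sigma]$, and constants $0\le\delta'<\delta$ and $1\le C'<C$ such that:

- **(V1)** For every $s$-sparse $\mathbf t=(t_0,\dots,t_J)$, the number $\lambda^2\|\mathbf{Vt}\|^2$ lies between $1-\delta'$ and $1+\delta'$ times $t_0^2+\|\mathbf{Vt}\|^2$.
- **(V2)** For every vector $\boldsymbol\zeta$ and scalar $t$, some $\mathbf v\in\{\mathbf 0,\mathbf v_1,\dots,\mathbf v_J\}$ satisfies $\|\boldsymbol\zeta+t(\mathbf v_0-\mathbf v)\|^2\le C'(\|\boldsymbol\zeta\|^2+t^2)$.

*Proof:* Under the first inequality in (1), choose positive rationals $\eta$ and $\lambda\le\sigma$ with $\eta^2<C-1$ and $1-\delta<\lambda^2\eta^2/(1+\eta^2)<1$. Take $J=0$ and $\mathbf V=[\eta]$. Then (V1) holds, and Cauchy–Schwarz gives (V2) with $C'=1+\eta^2$.

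The second inequality says that $1+\frac{s-1}{C}<\frac{1+\delta}{1-\delta}$. Choose positive rationals $\eta,B,\lambda$ with $1<\eta^2<C$ and

$$(1-\delta)K<\lambda^2<1+\delta,\qquad K:=1+B^{-2}+(s-1)\eta^{-2}.$$

Define $\mathbf{Vt}=(B\sum_{j\ge0}t_j,\ \eta t_1,\dots,\eta t_J)$. If $t_0\ne0$, at most $s-1$ other entries are nonzero. Applying Cauchy–Schwarz to $t_0=\sum_{j\ge0}t_j-\sum_{j\ge1}t_j$ gives $t_0^2\le(K-1)\|\mathbf{Vt}\|^2$, which proves (V1).

The only nonzero entry of $\mathbf v_0-\mathbf v_j$ is $-\eta$, in coordinate $j$. Choosing $j\ge1$ with $|\zeta_j|\le\|\boldsymbol\zeta\|/\sqrt J$ gives (V2) with $C'=\eta^2+\eta/\sqrt J$. This is less than $C$ for large $J$. □

A representation is a pair $(\boldsymbol\alpha,\mathbf u)$. The vector $\boldsymbol\alpha$ is indexed by the patches. The vector $\mathbf u=(\mathbf u_1,\dots,\mathbf u_J)$, with $\mathbf u_j\in\mathbb R^{k-2R}$, holds the coefficients of additional atoms that we call *decoys*. Let $\nabla\mathbf u$ list the differences of consecutive entries within each $\mathbf u_j$. Define $\boldsymbol\tau$ by letting $\tau_0=k^{-1/2}\sum_\pi\alpha_\pi$ and, for $j\ge1$, letting $\tau_j$ be the first entry of $\mathbf u_j$. Set

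$$\begin{aligned}\mathbf D(\boldsymbol\alpha,\mathbf u)&=(k\mathbf A\boldsymbol\alpha,\ k\nabla\mathbf u,\ \boldsymbol\alpha,\ \mathbf V\boldsymbol\tau),\\ \mathbf M(\mathbf z_1,\mathbf z_2,\mathbf z_3,\mathbf z_4)&=(\mathbf z_1,\mathbf z_2,\lambda\mathbf z_4),\\ \mathbf x_0=\mathbf D(\bar{\mathbf h},\mathbf 0)&=(\mathbf 0,\mathbf 0,\bar{\mathbf h},\mathbf v_0).\end{aligned}\tag{4}$$

Thus $\mathbf M$ is a weighted subsampling, and $\mathbf y=\mathbf{Mx}_0=(\mathbf 0,\mathbf 0,\lambda\mathbf v_0)$ can be written down without solving the formula.

The projection is given in Algorithm 1. It shortlists a bounded number of atoms, in the manner of sunflower kernelization, and searches among them. It does not use $\mathbf h$.

---

**Algorithm 1** Near optimal projection for the dictionary (4)

**Require:** $k$, $\mathbf D$ and $\mathbf z=(\mathbf z_1,\mathbf z_2,\mathbf z_3,\mathbf z_4)$.

**Ensure:** A support $T$ with $|T|\le k$.

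1. Let $\Omega$ contain the $k^3$ seams on which $|\mathbf z_1|$ is largest, and all seams of the $k^3$ patches on which $|\mathbf z_3|$ is largest. If there are fewer than $k^3$, take them all.
2. Repeat for $k^4$ rounds: group the patches by the restriction of their column of $\mathbf A$ to $\Omega$, select one patch from each group, and add the seams of the selected patches to $\Omega$.
3. Return the set $T$ of at most $k$ atoms, taken from the decoys and the patches selected in any round, that minimizes $\|\mathbf z-\mathbf P_T\mathbf z\|$.

---

A round selects at most $3^{|\Omega|}$ patches, so the total number selected is bounded by a function of $k$. Algorithm 1 therefore uses $O_k(dn)$ arithmetic operations and comparisons. The dependence on $k$ is of tower type.

## IV. Hardness Guarantees

*Theorem 4.1:* Assume rETH, and consider $\mathcal P$ with parameters satisfying (1). There is $\varepsilon>0$ such that for every $N\ge1$ there are a sparsity $k$ and a family of noiseless instances with this $k$, with entries in a fixed finite set of rationals, for which:

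1. Algorithm 1 is a near optimal projection with constant $C$ and uses $O_k(dn)$ operations.
2. No randomized algorithm with running time $O_k((dn)^N)$ achieves $\|\hat{\mathbf x}-\mathbf x_0\|\le\varepsilon\|\mathbf x_0\|$ with probability at least $2/3$ on every instance.

Calls to Algorithm 1 can be simulated in polynomial time with an exponent independent of $k$. The theorem therefore excludes every algorithm for $\mathcal P$ that runs in $f(k)$ times polynomial time, even if a projection counts as one step.

For example, [1] obtains the condition $\delta_{2k}\le0.289$ when $C=1.05$ and $\sigma^2=5$. Under rETH, no efficient algorithm can raise this beyond $1/3.1\approx0.323$. If instead $\sigma^2=21$, then no positive bound on $\delta_{sk}$ suffices, for any fixed $s$.

The proof rests on three lemmas. The first bounds $\mathbf A$ from below on sparse vectors orthogonal to $\mathbf h$, even after some rows are removed.

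*Lemma 4.2:* Let $S$ be a set of at most $(s+1)k$ patches, and let $\Omega$ be a set of seams containing fewer than $R$ seams of each. If $\boldsymbol\beta$ is supported on $S$ and orthogonal to $\mathbf h$, then

$$\|(\mathbf A\boldsymbol\beta)_{\Omega^c}\|^2\ge(1-o(1))\,k\|\boldsymbol\beta\|^2.$$

*Proof:* Let $S'$ consist of the non-planted members of $S$. We first show that only $O(rk^{3/2})$ seams lie on two or more members of $S'$.

Suppose that $q\ge1$ members of $S'$ are at a point $a$. Let $n_b$ count the seams toward $b$ that lie on at least two of them. These seams give $n_b$ disjoint pairs of patches. Keep each of the $q$ patches independently with probability $q^{-1/2}$. One of these pairs is kept with probability $1-(1-1/q)^{n_b}\ge n_b/(2q)$.

The six restrictions forming the seam toward $b$ depend polynomially on $b$, with degree less than $R$, and this polynomial determines the patch. Applying Lemma 3.2 to the kept patches and taking expectations gives $\sum_b n_b/(2q)\le2R\sqrt q$. Hence $\sum_b n_b\le4Rq^{3/2}$, and the total over $a$ is $O(rk^{3/2})$.

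Every other shared seam lies on exactly two members of $S'$, at different points. Regard these seams as the edges of a graph on $S'$. The neighbors of any vertex lie at distinct points. By (F2), two vertices that do not match have fewer than $R$ common neighbors.

By (F3) and Lemma 3.1, no $10r$ members of $S'$ match pairwise. Turán's theorem then shows that a vertex of degree $g$ has at least $g^2/(20r)-g/2$ non-matching pairs of neighbors. Summing over the vertices,

$$\sum\Big(\frac{g^2}{20r}-\frac g2\Big)\le R|S'|^2.$$

Since $\sum g\le|S'|^2$, we get $\sum g^2=O(r^2k^2)$. Cauchy–Schwarz gives $\sum g=O(rk^{3/2})$, as claimed.

Now delete the rows in $\Omega$ and the rows of seams lying on more than $k^{1/6}$ members of $S$. By (F1), each member loses $O(rk^{5/6})$ seams. Write the Gram matrix of the resulting columns indexed by $S$ as

$$k\mathbf I-\mathbf h_S\mathbf h_S^*+\boldsymbol\Delta.$$

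The diagonal entries of $\boldsymbol\Delta$ are $O(rk^{5/6})$. Its other entries have magnitude at most $R$, and can be nonzero only for the following pairs.

- *Two planted patches whose common seam was deleted.* There are $O(rk^{11/6})$ such pairs.
- *A planted and a non-planted patch sharing a seam.* That seam also lies on the planted patch at the point of the non-planted one. By (F1), there are $O(rk)$ such pairs.
- *Two non-planted patches sharing an undeleted seam.* There are $O(k^{1/3}\cdot rk^{3/2})=O(rk^{11/6})$ such pairs.

Bounding the off-diagonal part by its Frobenius norm, the operator norm of $\boldsymbol\Delta$ is $O(r^{3/2}k^{11/12})=O(kr^{-1/6})$. The lemma follows because $\boldsymbol\beta\perp\mathbf h$. □

*Lemma 4.3:* The matrices in (4) satisfy $\sigma_{\mathbf M}\le\sigma$ and $\delta_{sk}\le\delta'+o(1)$.

*Proof:* We have $\sigma_{\mathbf M}=\max(1,\lambda)\le\sigma$. Let $(\boldsymbol\alpha,\mathbf u)$ be $sk$-sparse, with $\mathbf z=\mathbf D(\boldsymbol\alpha,\mathbf u)$ of unit norm. Then $\|\mathbf A\boldsymbol\alpha\|\le1/k$ and $\|\nabla\mathbf u\|\le1/k$.

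Write $\boldsymbol\alpha=c\bar{\mathbf h}+\boldsymbol\beta$ with $\boldsymbol\beta\perp\mathbf h$. The vector $\boldsymbol\beta$ is $(s+1)k$-sparse, so Lemma 4.2 with $\Omega=\emptyset$ gives $\|\boldsymbol\beta\|=O(k^{-3/2})$. Thus $\tau_0=c+o(1)$ and $\|\boldsymbol\alpha\|^2=\tau_0^2+o(1)$.

If $\boldsymbol\alpha$ vanishes on some planted patch, then $|c|\le\sqrt k\|\boldsymbol\beta\|$, so $\tau_0=o(1)$. If $\mathbf u_j$ has a zero entry, then $|\tau_j|\le\sqrt k\|\nabla\mathbf u\|=o(1)$. Since $(s+1)(k-2R)>sk$, these cases cover all but at most $s$ indices. Hence $\boldsymbol\tau$ is within $o(1)$ of an $s$-sparse vector $\mathbf t$, and

$$\begin{aligned}\|\mathbf z\|^2&=\|\mathbf z_1\|^2+\|\mathbf z_2\|^2+t_0^2+\|\mathbf{Vt}\|^2+o(1),\\ \|\mathbf{Mz}\|^2&=\|\mathbf z_1\|^2+\|\mathbf z_2\|^2+\lambda^2\|\mathbf{Vt}\|^2+o(1).\end{aligned}$$

Now apply (V1). □

*Lemma 4.4:* Algorithm 1 is a near optimal projection with constant $C'+o(1)$.

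*Proof:* Let $(\boldsymbol\alpha,\mathbf u)$ be an optimal $k$-sparse representation for $\mathbf z$. Let $\boldsymbol\rho=\mathbf z-\mathbf D(\boldsymbol\alpha,\mathbf u)$, with blocks $\boldsymbol\rho_1,\dots,\boldsymbol\rho_4$, and put $E=\|\boldsymbol\rho\|$. We construct a competitor $(\boldsymbol\alpha',\mathbf u')$ on the atoms available in Step 3. Here $o(E)$ means $o(1)\cdot E$, so the case $E=0$ is included.

The vectors $\mathbf A\boldsymbol\alpha$ and $\boldsymbol\alpha$ have at most $k^2$ nonzeros. Therefore each entry of $\mathbf z_1$ or $\mathbf z_3$ outside its $k^3$ largest has square at most $E^2/(k^3-k^2)$. In particular,

$$\text{any }k^2\text{ such entries have total norm }o(E).\tag{5}$$

*Finding substitutes.* Let $S$ be the union of the supports of $\boldsymbol\alpha$ and $\mathbf h$. Its members have fewer than $2k^2$ seams altogether. So there is a run of $k$ consecutive rounds in which none of these seams is newly added. Let $\Omega$ denote the set at the start of this run. Call a member of $S$ *inner* if it is contained in $\Omega$, and *outer* otherwise.

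By (F1), a member with at least $R$ seams in $\Omega$ is alone in its group. It is selected in the first round of the run, and so must be inner. Thus all inner patches are selected, and each outer patch has fewer than $R$ seams in $\Omega$. Let $Y$ be the set of outer planted patches. Each of these shares a different seam with each inner planted patch, so

$$Y=\emptyset\qquad\text{or}\qquad|Y|>k-R.\tag{6}$$

List the at most $k$ outer non-planted patches as $\pi_1,\pi_2,\dots$. Let $\pi_j'$ be the patch selected from the group of $\pi_j$ in round $j$ of the run. The columns of $\pi_j$ and $\pi_j'$ agree on $\Omega$, and neither contains a seam newly added earlier in the run. Hence the sets $\pi_j'\setminus\Omega$ are pairwise disjoint. They are nonempty and are added during the run, so $\pi_j'\notin S$.

*Removing the hidden signal.* Let $c$ be the mean of $\boldsymbol\alpha$ on $Y$, with $c=0$ if $Y=\emptyset$. Put $t=c\sqrt k$ and $\boldsymbol\beta=\boldsymbol\alpha-t\bar{\mathbf h}$. Let $\boldsymbol\beta^o$ be the part of $\boldsymbol\beta$ on the outer patches. Then $\boldsymbol\beta^o\perp\mathbf h$ and

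$$\mathbf w:=k(\mathbf A\boldsymbol\alpha)_{\Omega^c}=k(\mathbf A\boldsymbol\beta^o)_{\Omega^c}.$$

By (5), $\|\mathbf w\|\le(1+o(1))E$. Lemma 4.2 gives

$$k^3\|\boldsymbol\beta^o\|^2\le(1+o(1))\|\mathbf w\|^2=O(E^2).\tag{7}$$

Let $\boldsymbol\alpha'$ equal $\boldsymbol\beta$ on the inner patches, $\beta_{\pi_j}$ on each $\pi_j'$, and zero elsewhere. Let $\mathbf u'=\mathbf u$. We adjust this pair according to the number $n_Y$ of nonzeros of $\boldsymbol\alpha$ in $Y$.

- **Case $n_Y<R$.** Use $\boldsymbol\alpha$ instead of $\boldsymbol\beta$ on the inner patches, which makes the pair $k$-sparse. If $c\ne0$, then by (6) at least $k/2$ entries of $\boldsymbol\beta^o$ equal $-c$, so (7) gives $c=O(E/k^2)$. Thus $t=o(E)$. The adjustment changes $\boldsymbol\alpha'$ and $k\mathbf A\boldsymbol\alpha'$ by at most $Rk^{3/2}|c|=o(E)$.
- **Case $R\le n_Y<|Y|$.** No adjustment is needed, since we dropped $n_Y$ nonzeros and added fewer than $R$. Some entry of $\boldsymbol\beta^o$ equals $-c$, so again $t=o(E)$.
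- **Case $n_Y=|Y|\ge R$.** By (6), the pair has at most $2R$ nonzeros. Take $\mathbf v$ from (V2) with $\boldsymbol\zeta=\boldsymbol\rho_4$. If $\mathbf v=\mathbf v_j$ with $j\ge1$, add $t$ to all $k-2R$ entries of $\mathbf u_j'$.

In every case $(\boldsymbol\alpha',\mathbf u')$ is $k$-sparse and $\nabla\mathbf u'=\nabla\mathbf u$. Moreover,

$$\boldsymbol\alpha-\boldsymbol\alpha'-t\bar{\mathbf h}\ \text{ has }O(k)\text{ nonzeros and norm }o(E).\tag{8}$$

*Comparing the errors.* Let $\boldsymbol\rho'=\mathbf z-\mathbf D(\boldsymbol\alpha',\mathbf u')$. Its second block equals $\boldsymbol\rho_2$.

Consider the first block. On $\Omega$, the vectors $k\mathbf A\boldsymbol\alpha$ and $k\mathbf A\boldsymbol\alpha'$ differ, up to $o(E)$, only by the contribution of $\boldsymbol\beta_Y$. A seam lies on at most two planted patches, so this contribution has squared norm at most $2Rk^2\|\boldsymbol\beta^o\|^2=o(E^2)$.

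Off $\Omega$, put $\mathbf w'=k(\mathbf A\boldsymbol\alpha')_{\Omega^c}$. The disjointness of the substitutes and (7) give

$$\|\mathbf w'\|^2\le k^3\|\boldsymbol\beta^o\|^2\le(1+o(1))\|\mathbf w\|^2.$$

By (5), both $\mathbf w$ and $\mathbf w'$ have inner product $o(E^2)$ with $(\mathbf z_1)_{\Omega^c}$. Therefore

$$\|\boldsymbol\rho_1'\|^2\le\|\boldsymbol\rho_1\|^2+o(E^2).\tag{9}$$

In the third block, (8) gives $\boldsymbol\rho_3'=\boldsymbol\rho_3+t\bar{\mathbf h}+o(E)$. On $Y$ we have $\boldsymbol\rho_3'=\mathbf z_3$. This part has norm $o(E)$ by (5), since no outer patch was among those chosen in Step 1. So $(\boldsymbol\rho_3)_Y=-t\bar{\mathbf h}_Y+o(E)$. If $t\ne0$, then $\|\bar{\mathbf h}_{Y^c}\|=o(1)$ by (6). It follows that $t=O(E)$ and

$$\|\boldsymbol\rho_3'\|^2=\|\boldsymbol\rho_3\|^2-t^2+o(E^2).\tag{10}$$

Finally, by (8), $\tau_0$ decreases by $t+o(E)$. Thus $\boldsymbol\rho_4'=\boldsymbol\rho_4+o(E)$ in the first two cases, and $\boldsymbol\rho_4'=\boldsymbol\rho_4+t(\mathbf v_0-\mathbf v)+o(E)$ in the third. By (V2),

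$$\|\boldsymbol\rho_4'\|^2\le C'(\|\boldsymbol\rho_4\|^2+t^2)+o(E^2).\tag{11}$$

Multiply the estimates for the first three blocks by $C'\ge1$ and add (11). The terms in $t^2$ cancel, leaving $\|\boldsymbol\rho'\|^2\le(C'+o(1))E^2$. Step 3 does at least as well as this competitor. □

*Proof of Theorem 4.1:* By Lemmas 4.3 and 4.4, for all large $r$, (4) is an instance of $\mathcal P$ and the first claim holds. Since $\sqrt k=r^{10}$, its entries lie in a finite set of rationals that does not depend on the formula. Put $\varepsilon=\frac12(1+\|\mathbf v_0\|^2)^{-1/2}$, so that $\varepsilon\|\mathbf x_0\|=1/2$.

There are at most $kp^{9\ell R^2}$ patches at points of $X$, valid or not. Hence $dn$ and the time needed to build the instance are both $O_k(2^{c_1\nu(\log r)/r})$, for an absolute constant $c_1$. Choose $r$ so large that $Nc_1(\log r)/r<c_0$.

Suppose that an algorithm as in the second claim exists. When it succeeds, the third block $\hat{\boldsymbol\alpha}$ of its output satisfies $\|\hat{\boldsymbol\alpha}-\bar{\mathbf h}\|\le1/2$. List the patches on which $\hat{\boldsymbol\alpha}$ is at least $1/(4\sqrt k)$. Since $\|\hat{\boldsymbol\alpha}\|\le3/2$, the list has at most $36k$ members. Each omitted planted patch contributes at least $9/(16k)$ to the squared error. So the list contains at least $5k/9\ge R$ planted patches.

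For each choice of $R$ listed patches at distinct points, interpolate their first planes, read an assignment from $F|_{H^3}$, and test it. A choice of planted patches gives $P^*$, and hence the solution. This solves simple formulas in time $O_k(2^{c_0\nu})$ with $k$ fixed, contradicting Theorem 2.5. □

## V. Sharpness of the Thresholds

For $s=2$, Theorem 2.4 already meets the lower bound in two regimes. As $\delta\to0$, condition (2) reduces to $\omega<1$. When $\sigma^2=1+\delta$, it is equivalent to $\delta<1/(2C+1)$. Thus, under rETH, no efficient algorithm improves the thresholds of [1] in either regime.

For completeness, we check that recovery is tractable whenever both inequalities in (1) are strictly reversed. We claim no novelty for this direction. It uses averaging of projected gradient steps (see, e.g., [17]) and Maurey's sampling argument.

*Proposition 5.1:* If $(C-1)\sigma^2<C(1-\delta)$ and $\delta<\frac{s-1}{s-1+2C}$, then $\mathcal P$ is solved by an iteration that uses one projection per step and whose error decreases geometrically to $O(\|\mathbf e\|)$. The constants depend only on $s,\delta,C,\sigma$.

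*Proof:* Divide $\mathbf M,\mathbf y,\mathbf e$ by $\sqrt{1-\delta}$. Put $\kappa=\frac{1+\delta}{1-\delta}$, $\chi=\frac{\kappa-1}{s-1}$ and $L=\frac{\sigma^2}{1-\delta}$. The assumptions say that

$$\gamma:=\min\{C-(C-1)L,\ 1-C\chi\}>0.$$

Start from $\hat{\mathbf x}=\mathbf 0$. In each step let $\mathbf g=\mathbf M^*(\mathbf y-\mathbf M\hat{\mathbf x})$, write the near optimal projection of $\hat{\mathbf x}+\mathbf g$ as $\hat{\mathbf x}+\mathbf w$, and move to $\hat{\mathbf x}+\theta\mathbf w$, where $\theta=\gamma/(8L^2)$.

The averaging weights make $\hat{\mathbf x}$ the mean of a random element of $\Sigma_k$. Let $v$ be its total variance. The D-RIP, applied to the difference of two independent copies, shows that its image under $\mathbf M$ has variance at most $\kappa v$. Applied to $\mathbf x_0$ minus the average of $s-1$ independent copies, it then gives

$$\|\hat{\mathbf x}-\mathbf x_0\|^2\le\|\mathbf M(\hat{\mathbf x}-\mathbf x_0)\|^2+\chi v.\tag{12}$$

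Let $G=\|\mathbf y-\mathbf M\hat{\mathbf x}\|^2$ and $\Phi=G+v$. Near optimality and (12) yield

$$\|\mathbf w-\mathbf g\|^2\le C\|\hat{\mathbf x}+\mathbf g-\mathbf x_0\|^2\le C\big(\|\mathbf e\|^2-G+\|\mathbf g\|^2+\chi v\big).$$

Since $\|\mathbf g\|^2\le LG$, we obtain

$$\Lambda:=\|\mathbf w-\mathbf g\|^2-\|\mathbf g\|^2-v\le C\|\mathbf e\|^2-\gamma\Phi,$$

and hence $\|\mathbf w\|^2\le4L\Phi+2C\|\mathbf e\|^2$. The new variance is $(1-\theta)v+\theta(1-\theta)\|\mathbf w\|^2$, so

$$\Phi_{\rm new}\le\Phi+\theta\Lambda+\theta^2L\|\mathbf w\|^2\le(1-\theta\gamma/2)\Phi+2\theta C\|\mathbf e\|^2.$$

The claim follows, because (12) gives $\|\hat{\mathbf x}-\mathbf x_0\|^2\le2\Phi+2\|\mathbf e\|^2$. □

## VI. Conclusion

Under rETH, for $C>1$ and $\sigma^2\ge1+\delta$, we have determined when a near optimal projection and the D-RIP guarantee efficient recovery, except on the boundary of (1). In particular, the dependence on $\sigma_{\mathbf M}$ in [1] belongs to the recovery problem itself, with exactly the constant found there.

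The lower bound is a worst-case statement, and its projection is efficient only in the fixed-parameter sense. It remains open whether the same thresholds hold for explicit dictionaries with an exact projection, or with a projection whose cost is also polynomial in $k$.
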